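# A Closed-Form LP Bound for the Temporal Bin Packing Problem with Fire-Ups and Its Rounding with Two Excess Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the temporal bin packing problem with fire-ups (TBPP-FU), $n$ items with fixed activity intervals are assigned to servers of capacity $C$, and a weighted sum of servers and switch-on processes is minimized. Martinovic and Strasdat solved the LP relaxation of an assignment model by a recursion. We solve a stronger relaxation in closed form. Its value can exceed theirs by a factor of order $n$. We then construct, in polynomial time, a schedule that costs at most this value and respects the capacity once at most two items per server and instant are disregarded. With one item instead of two, this fails by a factor of order $n$. If all sizes lie in $(C/(g+1),C/g]$ for one integer $g$, in particular if they are equal, the schedule is feasible and our formula is the integer optimum. With two sizes, approximation within $n^{1-\varepsilon}$ is NP-hard for every fixed positive fire-up weight and every fixed $C\ge3$, even if loads up to $2C-3$ are allowed.

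*Keywords:* Cutting and Packing, Temporal Bin Packing, Fire-Ups, LP Bounds, Resource Augmentation, Inapproximability

## 1. Introduction

The energy consumed by a server cluster depends both on the number of machines and on how often they are switched on. The *temporal bin packing problem (TBPP)* [4] accounts for the first aspect. Aydin et al. [2] added the second and obtained the *TBPP with fire-ups (TBPP-FU)*.

Most later work concerns exact formulations. The assignment models of [2] were reduced and strengthened in [11, 12], and a flow formulation was proposed in [13]. On the theoretical side, Martinovic and Strasdat [9, Theorem 10] gave an optimal solution of the LP relaxation of the model M1. They left open whether such a description extends to strengthened models, and their theorem does not say how far the bound is from the cost of a schedule. In [10], they showed that a range of heuristics can be arbitrarily bad. We are not aware of an earlier rounding guarantee or inapproximability factor for the TBPP-FU.

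This article improves [9, Theorem 10] as follows:

- We solve a strengthened relaxation explicitly and give a min-max formula for its fire-up term. The new bound is never weaker than that of [9], and it can be stronger by a factor of order $n$. (→ Sect. 3)
- For every instance, we construct a schedule that costs at most the new bound and has at most two excess items per server and instant. If all sizes lie in one interval $(C/(g+1),C/g]$ with $g\in\mathbb N$, no excess is needed, so the TBPP-FU is solved exactly in polynomial time. (→ Sect. 4)
- One excess item does not suffice to attain the bound. Moreover, unless P = NP, no polynomial-time lower bound is always within a factor $n^{1-\varepsilon}$ of the optimum, even for sizes $\{1,2\}$ and $C=3$. (→ Sect. 5)

The exact case contrasts with minimizing total busy time. That problem is NP-hard for unit sizes and $C=2$ [15]; see [3] for a recent approximation scheme.

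Several of our tools are known. Summing the model over the servers is taken from [9]. The recursion in Lemma 2 follows the principle of [9, Theorem 10] and of lazy capacity provisioning [8]. Lemma 6 combines list scheduling [7] with a rule that prevents idle servers, and Lemma 7 is a direct consequence of balanced interval coloring [1, 5]. Guarantees of the form "LP cost with additive overload" are familiar from [14].

## 2. Preliminaries and Basic Model

An instance $E$ consists of a capacity $C\in\mathbb N$, a weight $\gamma>0$, and items $i\in I=\{1,\dots,n\}$ with integer sizes $1\le c_i\le C$ and activity intervals $[s_i,e_i)$. Only the order of the endpoints matters, so we let them lie in $T=\{1,\dots,m\}$, with first starting time $1$ and last ending time $m$. Instants at which nothing starts or ends can be removed or inserted without effect.

Let $T_S$ be the set of starting times. We write
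$$I_t=\{i: s_i\le t<e_i\},\qquad N_t=|I_t|,\qquad c(J)=\sum_{i\in J}c_i,$$
so that $I_0=I_m=\emptyset$. The smallest and largest sizes are $c_{\min}$ and $c_{\max}$.

A *schedule* assigns each item to a server. The *load* of a server at $t$ is the total size of its items in $I_t$, and the server is *active* if its load is positive. It has a *fire-up* at $t$ if it is active at $t$ but not at $t-1$. The *cost* of a schedule is the number of servers used plus $\gamma$ times the number of fire-ups.

**Definition 1.** A schedule is *$r$-feasible* if, for each server and instant, the load is at most $C$ after deleting at most $r$ items. A $0$-feasible schedule is called *feasible*, and $z^\star$ is the least cost of a feasible schedule.

A server can hold at most $g:=\lfloor C/c_{\min}\rfloor$ items at once. Hence a feasible schedule has at least
$$\ell_t:=\max\left\{\left\lceil \frac{c(I_t)}{C}\right\rceil,\left\lceil \frac{N_t}{g}\right\rceil\right\}$$
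active servers at $t$. Note that $\ell_t\le N_t$. Put $H:=\max_t\ell_t$, and let $h\ge H$ be any integer lower bound on the number of servers in a feasible schedule. One may take $h=H$, or the column generation bound used in [2, 9].

With $K=\{1,\dots,n\}$ and $y_{0k}=0$, the model M1 of [2], including the improvement (R0) of [9], has binary variables and reads

$$\sum_{k\in K}\Big(z_k+\gamma\sum_{t\in T}w_{tk}\Big)\to\min$$

$$
\begin{aligned}
&y_{tk}\le \textstyle\sum_{i\in I_t}c_ix_{ik}\le Cy_{tk}, && t\in T,\ k\in K, &&(1)\\
&\textstyle\sum_{k\in K}x_{ik}=1, && i\in I, &&(2)\\
&x_{ik}\le y_{s_i,k}, && i\in I,\ k\in K, &&(3)\\
&y_{tk}\le z_k, && t\in T,\ k\in K, &&(4)\\
&y_{tk}-y_{t-1,k}\le w_{tk}, && t\in T,\ k\in K, &&(5)\\
&\textstyle\sum_{k\in K}z_k\ge h,\quad z_1\ge\dots\ge z_n. && &&(6)
\end{aligned}
$$

The variables $x,y,w,z$ describe assignment, activity, fire-ups and server use, respectively. Let $z_{LP}$ be the value of the LP relaxation. For a sequence $X=(X_0,\dots,X_m)$, we call
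$$\rho(X):=\sum_{t=1}^m (X_t-X_{t-1})^+$$
its *rise*, where $a^+=\max\{a,0\}$. The result to be improved is the following.

**Theorem 1** (see Lemma 9 and Theorem 10 in [9]). *We have $z_{LP}=h+\gamma\rho(\tilde Y)$, where $\tilde Y_0=0$ and*
$$\tilde Y_t=\min\big\{c(I_t),\ \max\{\tilde Y_{t-1},\ c(I_t)/C,\ \chi_t\}\big\},$$
*with $\chi_t=1$ for $t\in T_S$ and $\chi_t=0$ otherwise.*

## 3. A Stronger Bound in Closed Form

Two examples show where Theorem 1 loses information.

**Example 1.** Let $C=2$, and let all $n\ge2$ items have size $2$. One item occupies $[1,2n)$, and the others occupy $[2j,2j+1)$ for $j=1,\dots,n-1$. Every item causes a fire-up, so $z^\star=2+\gamma n$. However, $\tilde Y_t=2$ for $2\le t<2n$, and thus $z_{LP}=2+2\gamma$. The relaxation lets a single item keep two servers active.

**Example 2.** Let $C=g$, and let all sizes be $1$. One item occupies $[1,2g+2)$, and $g$ items occupy $[2j,2j+1)$ for each $j=1,\dots,g$. Every batch needs a second server, so $z^\star=2+\gamma(g+1)$. Here $\tilde Y$ alternates between $1$ and $1+1/g$, and again $z_{LP}=2+2\gamma$.

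We therefore add to M1 the inequalities

$$
\begin{aligned}
&y_{tk}\le\textstyle\sum_{i\in I_t}x_{ik}, && t\in T,\ k\in K, &&(7)\\
&\textstyle\sum_{k\in K}y_{tk}\ge \ell_t, && t\in T, &&(8)\\
&z_k\le\textstyle\sum_{t\in T_S}w_{tk}, && k\in K, &&(9)
\end{aligned}
$$

and denote the resulting LP value by $z_{LP}^+$. Every feasible schedule, with its used servers numbered first, satisfies them. Hence
$$z_{LP}\le z_{LP}^+\le z^\star .$$

Inequality (9) is the cut (R2) from [11]. Inequality (7) is an elementary tightening of (1); modifications of (1) also appear in [12]. Our contribution is the analysis of the resulting bound, which starts with a lemma on sequences.

**Lemma 2.** *Let $0\le L_t\le U_t$ for $t=0,\dots,m$, with $U_0=U_m=0$. Define $Y_0=0$ and $Y_t=\min\{U_t,\max\{L_t,Y_{t-1}\}\}$. Then:*

*(i) We have $L\le Y\le U$ and $\max_tY_t=\max_tL_t$. If $Y_t>Y_{t-1}$, then $Y_t=L_t$. If $Y_t<Y_{t-1}$, then $Y_t=U_t$.*

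*(ii) We have*
$$\rho(Y)=\min_{L\le X\le U}\rho(X)=\max\sum_{j=1}^r\big(L_{b_j}-U_{a_j}\big),$$
*where the maximum is over all $r\ge0$ and all $0\le a_1<b_1<\dots<a_r<b_r\le m$.*

*Proof.* The value $Y_t$ is the point of $[L_t,U_t]$ nearest to $Y_{t-1}$. This gives (i).

For any $X$ with $L\le X\le U$ and any admissible indices,
$$\rho(X)\ge\sum_j(X_{b_j}-X_{a_j})\ge\sum_j(L_{b_j}-U_{a_j}).$$
It remains to find indices that give equality for $X=Y$.

Ignore the steps with $Y_t=Y_{t-1}$, and group the others into maximal runs of equal sign. The first run, if there is one, is upward. Let $b_j$ be the time of the last step of the $j$-th upward run. Let $a_1=0$, and for $j\ge2$ let $a_j$ be the time of the last step of the preceding downward run.

Then $Y$ is nondecreasing on each range $[a_j,b_j]$, and these ranges contain all upward steps. By (i), $Y_{b_j}=L_{b_j}$ and $Y_{a_j}=U_{a_j}$. Both inequalities are therefore tight. □

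From now on, $Y$ is the integer sequence obtained for $L=\ell$ and $U=N$:
$$Y_0=0,\qquad Y_t=\min\{N_t,\max\{\ell_t,Y_{t-1}\}\},\qquad V:=\rho(Y).$$
Both $H$ and $V$ can be computed with $O(n\log n)$ arithmetic operations, and $V\ge H$.

**Theorem 3.** *For every instance,*
$$z_{LP}^+=h+\gamma\max\{h,V\},\qquad V=\max_{0\le a_1<b_1<\dots<a_r<b_r\le m}\ \sum_{j=1}^r\big(\ell_{b_j}-N_{a_j}\big).$$
*Every feasible schedule uses at least $H$ servers and has at least $V$ fire-ups.*

*Proof.* The formula for $V$ is Lemma 2(ii).

Take a feasible LP point and put $X_t=\sum_ky_{tk}$. Constraints (2), (7) and (8) give $\ell\le X\le N$. By (5) and Lemma 2,
$$\sum_{t,k}w_{tk}\ge\rho(X)\ge V.$$
By (9) and (6), the same sum is at least $\sum_kz_k\ge h$. This proves that $z_{LP}^+\ge h+\gamma\max\{h,V\}$. Applied to a feasible schedule, it also proves the last assertion.

Conversely, let $W_t=(Y_t-Y_{t-1})^+$, and then increase $W_1$ by $(h-V)^+$. We have $W_t\le h\le n$ for all $t$. If $t\notin T_S$, then $I_t\subseteq I_{t-1}$, so $\ell_t\le\ell_{t-1}\le Y_{t-1}$ and $W_t=0$. Thus $\sum_{t\in T_S}W_t=\max\{h,V\}$. Set
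$$x_{ik}=\frac1n,\qquad y_{tk}=\frac{Y_t}{n},\qquad w_{tk}=\frac{W_t}{n},\qquad z_k=\frac hn .$$
Constraints (1), (7) and (8) follow from $c(I_t)/C\le\ell_t\le Y_t\le N_t\le c(I_t)$. Constraint (3) follows from $\ell_{s_i}\ge1$, and (4) follows from $Y_t\le H\le h$. The other constraints hold by construction, and the objective value is $h+\gamma\max\{h,V\}$. □

**Remark 4.** In Examples 1 and 2, we obtain $V=n$ and $V=g+1$, respectively, so $z_{LP}^+=z^\star$ in both. For fixed $\gamma$, Example 1 shows that $z_{LP}^+/z_{LP}$ can be of order $n$. In Example 2, adding only (7) and (9) leaves the value at $2+2\gamma$, so (8) is essential.

## 4. From the Bound to a Schedule

The LP solution above spreads every item over all servers. We now construct an integral schedule with $H$ servers and $V$ fire-ups.

The first step modifies $Y$ so that it changes only where few items continue. Run the same recursion backwards, with $Y$ as the lower limit:
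$$P_m=0,\qquad P_{t-1}=\min\{N_{t-1},\max\{Y_{t-1},P_t\}\}.$$

**Lemma 5.** *We have $\ell\le P\le N$, $\max_tP_t=H$ and $\rho(P)=V$. Whenever $P_{t-1}\ne P_t$,*
$$|I_{t-1}\cap I_t|\le\min\{P_{t-1},P_t\}.\tag{10}$$

*Proof.* A sequence that begins and ends with $0$ has the same rise as its reversal. Lemma 2, applied in reversed time with limits $Y$ and $N$, therefore gives $Y\le P\le N$, $\max_tP_t=H$ and $\rho(P)\le\rho(Y)=V$. Since $\ell\le P\le N$, we also have $\rho(P)\ge V$.

If $P_{t-1}<P_t$, the reversed Lemma 2(i) gives $P_{t-1}=N_{t-1}$, and (10) follows.

If $P_{t-1}>P_t$, it gives $P_{t-1}=Y_{t-1}$. Then $Y_{t-1}>P_t\ge Y_t$, so $Y_t=N_t$ by Lemma 2(i). Hence $P_t=N_t$, and (10) follows again. □

Next, we treat periods in which the number of active servers is constant. Let $D=\{\alpha,\dots,\omega\}$, let $J$ be a set of items whose intervals lie in $[\alpha,\omega+1)$, and let $J_t$ contain those active at $t$. A subset of $J$ *covers* $D$ if it has an active item at every $t\in D$.

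**Lemma 6.** *Let $\kappa\ge1$, and suppose that $|J_t|\ge\kappa$ and $c(J_t)\le\kappa C$ for all $t\in D$. In polynomial time, $J$ can be partitioned into $\kappa$ classes that each cover $D$ and have the following property. At every instant, the load of each class is less than $C$ after deleting at most two items.*

*Proof.* **Step 1: disjoint covers.** Start with empty sets $Q_1,\dots,Q_\kappa$. For $t=\alpha,\dots,\omega$, add a previously unused item of $J_t$ to each set that has no item active at $t$.

A set receives an item only after all its earlier members have ended. At time $t$ it therefore contains at most one item of $J_t$. Since $|J_t|\ge\kappa$, enough unused items are available.

Afterwards, reduce each $Q_p$ to an inclusion-minimal cover of $D$. No interval in $Q_p$ then contains another, so for distinct $j,j'\in Q_p$,
$$s_j\le s_{j'}\ \Longrightarrow\ e_j<e_{j'}.\tag{11}$$

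**Step 2: assignment.** Begin with $\kappa$ empty classes and process all items of $J$ by nondecreasing starting time. Let $r_p$ be the largest ending time currently in class $p$, with $r_p=\alpha$ initially. The current item $j$ is handled as follows.

- If $j\in Q_p$, $j$ is active at $r_p$, and no other unprocessed item of $Q_p$ is active at $r_p$, then $j$ is *forced*. It joins class $p$.
- Otherwise, $j$ is *free*. It joins any class whose current load at $s_j$ is less than $C$.

Such a class exists because the items already assigned have total load at most $\kappa C-c_j$ at $s_j$.

**Step 3: every class covers $D$.** We maintain two invariants for each $p$:

(a) Class $p$ has an active item at each $t\in D$ with $t<r_p$.

(b) At each $t\in D$ with $t\ge r_p$, an unprocessed item of $Q_p$ is active.

Both hold initially. When $j$ is about to be processed, we have $s_j\le r_p$ for every $p$. Indeed, either $r_p=\omega+1$, or (b) provides an unprocessed item active at $r_p$, which starts no earlier than $j$. Adding $j$ to any class thus preserves (a).

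Since $r_p$ never decreases, (b) is at risk only if $j\in Q_p$ and $j$ is active at some $t\ge r_p$. In that case $j$ is also active at $r_p$. If $j$ is forced, then $r_p$ becomes $e_j>t$. If $j$ is free, another unprocessed item $j'\in Q_p$ is active at $r_p$. By (11), $e_{j'}>e_j>t$, so $j'$ is active at $t$. Hence (b) is preserved.

At the end, (b) implies $r_p=\omega+1$, and (a) shows that class $p$ covers $D$.

**Step 4: loads.** Let $i_1,\dots,i_q$ be the items of class $p$ active at $t$, in processing order. We may assume $q\ge3$.

Suppose that $j=i_{q-1}$ and $j'=i_q$ are both forced, so both lie in $Q_p$. When $j$ was processed, we had
$$s_{j'}\le t<e_{i_1}\le r_p<e_j<e_{j'},$$
where the last inequality is (11). Thus $j'$ was unprocessed and active at $r_p$, which contradicts $j$ being forced.

So one of $i_{q-1},i_q$ is free. The items $i_1,\dots,i_{q-2}$ were already in class $p$ when it was assigned, and they are active at its starting time. Their total size is therefore less than $C$. □

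**Lemma 7.** *Let $\kappa\ge1$, and suppose that $\kappa\le|J_t|\le g\kappa$ for all $t\in D$. In polynomial time, $J$ can be partitioned into $\kappa$ classes that each have between $1$ and $g$ active items at every $t\in D$.*

*Proof.* By [1, Theorem 5], any finite family of intervals can be colored with $\kappa$ colors in polynomial time so that, at each point, the numbers of intervals of any two colors differ by at most one. Apply this to the intervals $[s_j,e_j-\tfrac12]$. At $t\in D$, every color then occurs $\lfloor|J_t|/\kappa\rfloor$ or $\lceil|J_t|/\kappa\rceil$ times. □

We can now prove the main result.

**Theorem 8.** *For every instance, one can compute in polynomial time a $2$-feasible schedule with exactly $H$ servers, exactly $V$ fire-ups, and all loads at most $C+2c_{\max}-1$. Its cost satisfies*
$$H+\gamma V\le z_{LP}^+\le z^\star .$$
*If all sizes lie in $(C/(g+1),C/g]$, the schedule can be chosen feasible. In that case*
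$$z^\star=z_{LP}^+=H+\gamma V\qquad\text{for every }\gamma>0 .$$

*Proof.* Split $\{0,\dots,m\}$ into *phases*, that is, maximal sets of consecutive instants on which $P$ is constant. During a phase with value $0$, no item is active because $\ell\le P$.

**Solving one phase.** Let $\{a,\dots,b\}$ be a phase with value $\kappa\ge1$, and put $D=\{a-1,\dots,b+1\}$. Take all items active at some instant of the phase, and cut their intervals to $D$.

Among these items, those active at $a-1$ form the set $I_{a-1}\cap I_a$. By (10), there are at most $\kappa$ of them. Add auxiliary items of size $c_{\min}$, active only at $a-1$, until exactly $\kappa$ items are active there. Do the same at $b+1$, and call the resulting set $J$.

For all $t\in D$, we now have
$$\kappa\le|J_t|\le g\kappa,\qquad c(J_t)\le\kappa C.$$
Inside the phase this follows from $\ell_t\le\kappa\le N_t$. At the two outer instants it follows from $|J_t|=\kappa$.

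Partition $J$ by Lemma 6, or by Lemma 7 if all sizes lie in $(C/(g+1),C/g]$. At $a-1$, there are exactly $\kappa$ items and each class contains one. Hence the items of $I_{a-1}\cap I_a$ lie in distinct classes. The same holds for $I_b\cap I_{b+1}$. Now discard the auxiliary items.

**Joining the phases.** We map classes to the servers $\{1,\dots,H\}$ from left to right. Suppose the previous phase uses a set $S'$ of $\kappa'$ servers, and the next phase starts at $a$ and has $\kappa$ classes.

The items of $I_{a-1}\cap I_a$ occupy distinct servers of $S'$ and lie in distinct classes of the new phase. Choose a set $S\subseteq\{1,\dots,H\}$ of $\kappa$ servers that contains those servers, with $S\subseteq S'$ if $\kappa<\kappa'$ and $S\supseteq S'$ if $\kappa>\kappa'$. This is possible by (10) and $\kappa\le H$. Map the new classes bijectively to $S$ so that each item of $I_{a-1}\cap I_a$ keeps its server.

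Every item thus receives a single server. Throughout the new phase, the active servers are exactly those of $S$. The phase contributes $(\kappa-\kappa')^+$ fire-ups, so their total is $\rho(P)=V$. Some phase has value $H$, so exactly $H$ servers are used.

**Loads and cost.** Lemma 6 gives $2$-feasibility and, since sizes are integers, loads of at most $C-1+2c_{\max}$. Lemma 7 gives loads of at most $gc_{\max}\le C$ in the special case. Theorem 3 yields $H+\gamma V\le z_{LP}^+\le z^\star$, with equality throughout when the schedule is feasible. □

Theorem 8 also provides feasible schedules and a closed-form upper bound when the items are not too large.

**Corollary 9.** *Let $3c_{\max}\le C+1$, and let $H',V'$ be the values of $H,V$ for the capacity $C'=C+1-2c_{\max}$. Then*
$$H+\gamma V\le z^\star\le H'+\gamma V',$$
*and a feasible schedule of cost $H'+\gamma V'$ can be computed in polynomial time.*

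*Proof.* Since $C'\ge c_{\max}$, Theorem 8 applies with capacity $C'$. The resulting loads are at most $C$. □

**Remark 10.** If all sizes lie in $(C/(g+1),C/g]$, then every optimal schedule minimizes servers and fire-ups simultaneously. At an instant without active items, $V$ splits additively and $H$ is the maximum over the two parts. Temporal decomposition, which fails in general [9, Theorem 3], is therefore valid for these instances.

## 5. Limits of Further Improvement

Both results in this section use one observation. Whenever the set of active servers changes between consecutive instants, some server is switched on or off. The total numbers of these two events are equal. Hence

$$\text{a schedule with at least }\beta\text{ such changes has at least }\beta/2\text{ fire-ups.}\tag{12}$$

We first show that the number two in Theorem 8 is optimal.

**Theorem 11.** *Fix $\gamma>0$ and $\theta<17/16$. There are instances with arbitrarily large $n$ for which $z_{LP}^+$ is bounded by a constant, while every schedule with loads at most $C+\theta c_{\max}$ has $\Omega(n)$ fire-ups. In particular, taking $\theta=1$, this applies to all $1$-feasible schedules.*

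*Proof.* Fix a multiple $\kappa\ge16$ of $4$ with $(17/2-8\theta)\kappa>7$, and let $C=29\kappa/2+7$. Let $\beta\in\mathbb N$ be arbitrary.

For each $j=0,\dots,\beta$, introduce $\kappa$ *connectors* of size $2\kappa$, active at $4j+1,4j+2,4j+3$. For each $j=1,\dots,\beta$, introduce a *block* of $2\kappa+1$ items:

| Type | Number | Size | Active at |
|---|---|---|---|
| left | $\kappa/4$ | $8\kappa$ | $4j-1,\ 4j$ |
| right | $\kappa/4$ | $8\kappa$ | $4j,\ 4j+1$ |
| long | $3\kappa/2+1$ | $7\kappa$ | $4j-1,\ 4j,\ 4j+1$ |

Thus $n=\Theta(\beta)$, $c_{\max}=8\kappa$, $g=7$ and $C+\theta c_{\max}<23\kappa$.

At each of the three instants of a block, the total size of all active items is exactly $\kappa C$. At the other instants $t\in\{1,\dots,4\beta+3\}$, only $\kappa$ connectors are active. Throughout this range, $\kappa\le N_t\le3\kappa$ and $\ell_t\le\kappa$. Lemma 2 gives $H=V=\kappa$.

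A proper coloring of the intervals gives a feasible schedule with $\max_tN_t$ servers, so $h\le3\kappa$. By Theorem 3, $z_{LP}^+\le3(1+\gamma)\kappa$.

Consider a schedule with all loads below $23\kappa$. Suppose that its set of active servers is the same at $4j-2,\dots,4j+2$ for some block $j$. Only connectors are active at the first and last of these instants. So the set has at most $\kappa$ servers, and each of them carries a connector at $4j-1$ and another at $4j+1$.

One of these servers receives at least three items of the block. Choose three of them.

- If they include a left and a right item, the load at $4j$ is at least $8\kappa+8\kappa+7\kappa=23\kappa$.
- Otherwise, all three are active at $4j-1$, or all three are active at $4j+1$. Together with a connector, they give a load of at least $3\cdot7\kappa+2\kappa=23\kappa$.

Both cases are impossible. Hence each block forces its own change of the active set, and (12) gives at least $\beta/2$ fire-ups. □

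The next result concerns all polynomial-time algorithms and lower bounds, not just the one from Sect. 3.

**Theorem 12.** *Fix a rational $\gamma>0$, a number $\varepsilon\in(0,1)$ and an integer $C\ge3$. Consider instances with sizes in $\{1,C-1\}$. Unless $\mathrm P=\mathrm{NP}$:*

*(i) No polynomial-time algorithm always returns a schedule with loads at most $2C-3$ and cost at most $n^{1-\varepsilon}z^\star$.*

*(ii) No polynomial-time computable lower bound on $z^\star$ is always at least $z^\star/n^{1-\varepsilon}$.*

*Proof.* It is NP-complete to decide, given arcs of a circle and an integer $\kappa$, whether the arcs have a $\kappa$-coloring in which intersecting arcs get different colors [6]. We may assume that $\kappa$ is at most the number of arcs.

We use the standard step of cutting the circle at a point that is not an endpoint. If more than $\kappa$ arcs contain this point, the answer is no. If fewer do, add very short arcs around it until exactly $\kappa$ do. This does not affect colorability.

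After discretizing, we have intervals on the instants $0,\dots,p+1$. The $q$-th cut arc has become two disjoint pieces $A_q^-\ni0$ and $A_q^+\ni p+1$, and all other intervals lie within $1,\dots,p$. The arcs are $\kappa$-colorable if and only if these intervals have a proper $\kappa$-coloring in which $A_q^-$ and $A_q^+$ have the same color for every $q$.

**Construction.** Call items of size $C-1$ *heavy* and items of size $1$ *light*. For $q=1,\dots,\kappa$, put
$$u_q=2q-2\kappa-1,\qquad v_q=p+1-u_q.$$
A *block* on the instants $-2\kappa,\dots,p+2\kappa+1$ consists of:

- one heavy item for each interval, where $A_q^-$ is extended to have first active instant $u_q+1$, and $A_q^+$ is extended to have last active instant $v_q-1$;
- heavy items $F_q^-$, active at $-2\kappa,\dots,u_q-1$, and $F_q^+$, active at $v_q+1,\dots,p+2\kappa+1$;
- light items $G_q$, active at $u_q,\dots,v_q$.

Let $n_0\ge\kappa$ be the number of items in a block. Place $\beta$ copies consecutively, without empty instants between them, and shift time to start at $1$. Then $n=\beta n_0$. Choose $\beta$, polynomially bounded in $n_0$, such that
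$$n^\varepsilon>2(1+\gamma)n_0^2/\gamma .\tag{13}$$

**Colorable case.** Name the colors so that the $q$-th cut arc has color $q$. In every block, give server $q$ the items $F_q^-,G_q,F_q^+$ and the intervals of color $q$. It never holds more than one heavy and one light item, and it stays active from the first instant to the last. Hence $z^\star\le(1+\gamma)\kappa$.

**Non-colorable case.** Take a schedule with loads at most $2C-3$. No server holds two heavy items at once. Suppose that the set of active servers is constant throughout some block.

At the first instant of that block, exactly $F_1^-,\dots,F_\kappa^-$ are active. So there are exactly $\kappa$ active servers, and we number them so that $F_q^-$ is on server $q$. We show by induction that $G_q$ and $A_q^-$ are also on server $q$.

The items active at $u_q$ are
$$A_1^-,\dots,A_{q-1}^-,\qquad F_{q+1}^-,\dots,F_\kappa^-,\qquad G_1,\dots,G_q.$$
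By induction, all of them except $G_q$ are on servers other than $q$. Since server $q$ is active, it holds $G_q$. At $u_q+1$, each of the other $\kappa-1$ active servers still holds its heavy item. The item $A_q^-$, which starts then, must therefore be on server $q$.

The same argument in reversed time shows that $A_q^+$ shares a server with $G_q$. The servers thus define a proper $\kappa$-coloring of the arcs, a contradiction.

Hence the active set changes within every block. By (12) and (13), the cost is at least
$$\frac{\gamma\beta}{2}=\frac{\gamma n}{2n_0}>n^{1-\varepsilon}(1+\gamma)\kappa .$$
Since $C\le2C-3$, this estimate also applies to $z^\star$. An algorithm as in (i), or a bound as in (ii), would therefore distinguish the two cases. □

The exponent in Theorem 12 is essentially optimal, because giving every item its own server is an $n$-approximation.

## 6. Conclusions

We replaced the recursion of [9, Theorem 10] by a stronger bound, $h+\gamma\max\{h,V\}$, and related it to actual schedules. On every instance, a schedule with two excess items per server and instant costs no more than this bound, and one excess item is not enough. For a single item size the bound is the optimum, whereas two sizes already rule out an $n^{1-\varepsilon}$-approximation unless P = NP.

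Two constants remain undetermined. The worst-case overload needed to attain the bound lies between $\frac{17}{16}c_{\max}$ and $2c_{\max}$. Assuming P ≠ NP, the threshold capacity factor at which a polynomial-time algorithm can match $z^\star$ lies between $2$ and $3$. Outside the exact case of Theorem 8, we have not compared our bound with the fully reduced models of [11, 12] or the flow model of [13], and we report no computational tests.
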